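# Safe Online Convex Optimization with Inexact Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-difference algorithms for safe online convex optimization rely on exact function values. We ask how accurate those values have to be. Suppose that cost readings have arbitrary errors of size $\nu$, and that readings of the unknown constraint, whose condition number is $\kappa$, have errors of size $\xi\ge\nu$. With $d+1$ points per round in dimension $d$, we give a deterministic algorithm that never violates the constraint and has regret $O(\sqrt T+T\sqrt{d\nu}+T\kappa d\xi)$. The term $T\sqrt{d\nu}$ is optimal even for randomized players, and polynomially many extra points improve it only logarithmically. The term $T\kappa d\xi$ is optimal for deterministic players, up to logarithms, when $\kappa$ lies between a constant and $d$. Randomization lowers it to $T\sqrt{\kappa d}\,\xi$, still without any violation, and this too is optimal up to logarithms.

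## 1 Introduction

In safe online convex optimization (OCO), a player faces changing convex costs and must satisfy a fixed, unknown constraint at every point it plays. Hutchinson and Alizadeh (2024) showed that function values suffice for this task. Their algorithm MP-ROGD plays $d+1$ points per round, never violates a smooth and strongly convex constraint, and has regret $O(d\sqrt T)$.

MP-ROGD takes forward differences over a distance of order $1/T$ or less. This is harmless with exact values, but it multiplies any measurement error by $T$. Retuning the distance leaves a gradient error of order $\sqrt{d\xi}$ when readings have error $\xi$. The optimistic and pessimistic sets of MP-ROGD are offset in proportion to that error, so its analysis gives at best an additional regret of $T\sqrt{d\xi}$. How much of this loss is necessary, and is it caused by the costs or by the constraint?

The two kinds of error turn out to behave differently. For small errors, they contribute the following amounts to the minimax regret per round.

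| Source | Deterministic player | Randomized player |
|---|---|---|
| Cost error $\nu$, with $k=d+1$ points, $d\geq 2$ | $\Theta(\sqrt{d\nu})$ | $\Theta(\sqrt{d\nu})$ |
| Cost error $\nu$, with $d^2\le k\le e^{cd}$ points | $\Theta(\sqrt{d\nu/\log k})$ | $\Theta(\sqrt{d\nu/\log k})$ |
| Constraint error $\xi$, with $C\le\kappa\le d$ | $\tilde\Theta(\kappa d\,\xi)$ | $\tilde\Theta(\sqrt{\kappa d}\,\xi)$ |

Here $\tilde\Theta$ hides powers of $\log(kT)$. For fixed $d\ge2$ and $\kappa$, the minimax regret with $d+1$ points is
$$\Theta\big(\sqrt T+T\sqrt\nu+T\xi\big).$$
Thus $O(\sqrt T)$ regret requires the costs to be measured to accuracy $O(1/T)$, while accuracy $O(1/\sqrt T)$ is enough for the safety constraint.

### 1.1 Related Work

Agarwal, Dekel and Xiao (2010) introduced multi-point feedback and showed that $d+1$ exact values suffice for smooth costs, even against an adversary who sees the points. Hutchinson and Alizadeh (2024) added the unknown constraint. They later treated nonsmooth constraints with exact first-order feedback (Hutchinson and Alizadeh, 2025). Noisy constraint values are studied by Chaudhary and Kalathil (2022), Hutchinson, Chen and Alizadeh (2024), and Aggarwal (2026). Their noise is stochastic and can be averaged out, whereas ours cannot.

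Bounded errors are better understood for a single fixed objective. Berahas et al. (2022) give error bounds for finite-difference gradients. Belloni et al. (2015) reach accuracy $O(d\nu)$ by a randomized method with polynomially many evaluations, so the square root in our cost term does not occur offline. Following Singer and Vondrák (2015), Risteski and Li (2016) determined the tolerable error for Lipschitz objectives. Pasechnyuk-Vilensky et al. (2023) and Loginov et al. (2026) study other function classes.

The factor $\sqrt{\kappa d}$ is familiar from this offline literature, and our randomized lower bound adapts its idea of hiding the optimum in a narrow cone. What we add for that factor is an online algorithm that attains it with no violation. To our knowledge, the lower bounds for cost errors and the deterministic lower bound $\kappa d\xi$ are new.

Our algorithm uses three existing ideas. It reacts to the constraint only when a reading crosses a threshold, as in Polyak's (1967) switching method. It uses strong convexity to square a gradient error, as in Devolder, Glineur and Nesterov (2013). It also uses the shrinking and smoothing devices of Flaxman, Kalai and McMahan (2005).

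## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\Pi$ for Euclidean projection, and $x_+=\max\{x,0\}$. A function is *1-smooth* if its gradient is 1-Lipschitz. The positive constants $c,C$ may change from line to line. They depend only on the parameter $\epsilon$ below.

The *Moreau envelope* of a proper closed convex function $H$ is
$$\mathsf MH(x)=\min_{x'}\left\{H(x')+\tfrac12\|x-x'\|^2\right\}.$$
It is convex, 1-smooth and at most $H$. If $H$ is $\theta$-Lipschitz, then so is $\mathsf MH$, and $\mathsf MH\ge H-\theta^2/2$.

### 2.2 Problem Setup

The player knows a closed convex set $\mathcal X\subseteq\mathbb R^d$. An unknown function $g$ defines the feasible set $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. Fix $k\ge d+1$ and known error levels $0<\nu\le\xi\le1/4$. Each round $t=1,\dots,T$ has three steps:

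1. The player selects $x_{t,1},\dots,x_{t,k}\in\mathcal X$.
2. The adversary selects a convex cost $f_t$.
3. For each $i$, the adversary reports a number within $\nu$ of $f_t(x_{t,i})$ and a number within $\xi$ of $g(x_{t,i})$.

A player is *safe* if, on every instance, all its points lie in $\mathcal Y$ almost surely. Its regret is
$$R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(x_{t,i})-\min_{x\in\mathcal Y}\sum_{t=1}^Tf_t(x).$$
The order of play is that of Hutchinson and Alizadeh (2024), so $f_t$ may depend on the current points. Against a deterministic player, this is equivalent to fixing all costs in advance.

### 2.3 Assumptions

We use their assumptions in rescaled form, together with a bound on $\nabla g$. Fix $\epsilon\in(0,1/8]$.

**Assumption 1 (Action set).** $\epsilon\mathbb B\subseteq\mathcal X\subseteq\mathbb B$.

**Assumption 2 (Costs).** On $\mathcal X$, each $f_t$ is convex and 1-smooth, with $\|\nabla f_t\|\le1$.

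**Assumption 3 (Constraint).** On $\mathcal X$, the function $g$ is 1-smooth and $(1/\kappa)$-strongly convex, with $\|\nabla g\|\le1$. Moreover $g(0)\le-\epsilon$.

These assumptions hold throughout. They imply $\epsilon\mathbb B\subseteq\mathcal Y$, so by convexity
$$(1-\delta/\epsilon)x+\delta\mathbb B\subseteq\mathcal Y\qquad\text{for all }x\in\mathcal Y,\ 0\le\delta\le\epsilon.\tag{1}$$

## 3 Proposed Algorithm

The algorithm takes finite differences at two scales. Most rounds use the short distance $\sqrt\nu$ that suits the costs. Occasional *probe* rounds use a longer distance to estimate the normal to the constraint. When a constraint reading is close to zero, the update is pushed inward along this normal. The patterns of points, called *stencils*, are defined in Section 3.1. Proofs for this section are in Appendix A.

> **Algorithm 1.** Input: $\eta>0$, $\delta\ge\sqrt\xi$, and integers $m\ge1$, $n\ge2m$.
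>
> Set $\Lambda=32/\epsilon^2$, $\omega=2\Lambda\eta$, $\mu=\xi+2\omega+\sqrt\nu/\epsilon$, $x_1=0$ and $s=0$. Group the rounds into epochs of length $n$. In round $t$:
>
> 1. If the round begins an epoch, set $a=(1-\delta/\epsilon)x_t$.
> 2. If it is round $2,4,\dots,$ or $2m$ of its epoch (a *probe*), play a stencil with center $a$ and radius $\delta$.
> 3. Otherwise (an *ordinary* round), play the fixed stencil with center $(1-\sqrt\nu/\epsilon)x_t$ and radius $\sqrt\nu$. Store the constraint reading at this center as $\hat g$.
> 4. Let $\tilde\nabla_t$ be the stencil's estimate of the cost gradient, projected onto $\mathbb B$.
> 5. Set $b_t=\mathbf 1\{\hat g>-\mu\}$ and $x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta(\tilde\nabla_t+\Lambda b_ts)\big)$.
> 6. If the round ends an epoch, average its $m$ probe estimates of $\nabla g$, project onto $\mathbb B$, and call the result $s$.

The *deterministic version* uses the fixed stencil for probes. The *randomized version* uses a fresh random stencil for each probe.

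### 3.1 Gradient Estimation

Let
$$p=\max\{1,\lfloor\log_5((k-1)/d)\rfloor\},\qquad d_k=\lceil d/p\rceil.$$
Then $d_{d+1}=d$, and in general $d_k=\Theta(1+d/\log(2k/d))$.

Split the coordinates into $d_k$ blocks of size at most $p$. If $p=1$, take the coordinate vectors. Otherwise, take a $1/2$-net of at most $5^p$ points in the unit sphere of each block. After repeating vectors if necessary, we have unit vectors $v_1,\dots,v_{k-1}$ with
$$\max_j|v_j^\top w|\ge\frac{\|w\|}{2\sqrt{d_k}}\qquad\text{for all }w\in\mathbb R^d.\tag{2}$$

The *fixed stencil* with center $a$ and radius $\delta$ consists of $a$ and the points $a+\delta v_j$. Given readings $\hat F$ of a function $F$, it estimates $\nabla F(a)$ by a minimizer over $w\in\mathbb B$ of
$$\max_j\big|\hat F(a+\delta v_j)-\hat F(a)-\delta\, w^\top v_j\big|.$$

The *random stencil* draws a uniformly random orthonormal basis $q_1,\dots,q_d$. It plays the points $a+\delta q_i$ and puts all remaining points at $a$. Its estimate is $\delta^{-1}\sum_i(\hat F(a+\delta q_i)-\hat F(a))q_i$.

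**Proposition 1 (Estimation error).** Let $a+\delta\mathbb B\subseteq\mathcal X$.

(a) Suppose that $F\in\{f_t,g\}$ is read with error at most $\delta^2$. The fixed stencil estimates $\nabla F(a)$ to within $10\sqrt{d_k}\,\delta$. Every realization of the random stencil does so to within $3\sqrt d\,\delta$.

(b) Let $\bar s$ be the mean of $\nabla g$ over $a+\delta\mathbb B$. Let $s$ be the projection onto $\mathbb B$ of the average estimate of $\nabla g$ from $m$ independent random stencils. However the errors are chosen,
$$\mathbb E\|s-\bar s\|^2\le\frac{d\delta^2}{2m}+\frac{8d\xi^2}{\delta^2}.$$

### 3.2 Approximate Separation

Pushing along $-s$ costs no regret if $s$ separates the iterate from the comparator. The next proposition shows that separation fails only by the *square* of the estimation error.

**Proposition 2.** Let $\bar s$ be as above, and let $\beta=\|s-\bar s\|$ for an arbitrary vector $s$. Suppose that $x\in\mathcal X$ is within distance $\rho$ of every point of $a+\delta\mathbb B$. Then
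$$s^\top(v-x)\le-g(x)+\kappa\beta^2+\rho^2\qquad\text{for all }v\in\mathcal Y.$$

### 3.3 Safety Guarantee

Safety needs only a normal of constant accuracy, which Proposition 1(a) supplies for every realization. Let $d'=d_k$ in the deterministic version and $d'=d$ in the randomized version. Define
$$\rho=2n\omega+2\delta/\epsilon,\qquad B=10\sqrt{d'}\,\delta+\rho.$$

**Proposition 3 (Safety).** Suppose that
$$\max\{B,\mu\}\le\epsilon^2/32.\tag{3}$$
Then all iterates and all played points lie in $\mathcal Y$. Moreover, $b_t=1$ is possible only after the first epoch and only when $g(x_t)\ge-2\mu$.

## 4 Regret Analysis

We adopt the convention that the player always plays $0$ if its parameters violate (3). Both versions are then safe for all parameter values. Proofs for this section are in Appendix B.

**Theorem 1.**

(a) The deterministic version with $m=1$, $\delta=\sqrt\xi$, $\eta=T^{-1/2}$ and $n=2+\lceil\sqrt{d_k}\,\delta/\eta\rceil$ satisfies
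$$R_T\le C\big(\sqrt T+T\sqrt{d_k\nu}+T\kappa d_k\xi\big).$$

(b) Let $\xi\le c\kappa^{-1/2}d^{-3/2}$. The randomized version with $m=\lceil\kappa d\rceil$, $\delta=(\kappa d)^{1/4}\sqrt\xi$, $\eta=(m\sqrt d\,T)^{-1/2}$ and $n=2m+\lceil\delta/\eta\rceil$ satisfies
$$\mathbb ER_T\le C\big(d^{3/4}\sqrt{\kappa T}+T\sqrt{d_k\nu}+T\sqrt{\kappa d}\,\xi\big).$$

**Proof sketch.** The iterates follow projected gradient descent on the vectors $\tilde\nabla_t+\Lambda b_ts$. Proposition 2 bounds the effect of the pushes, and Proposition 1 bounds the effect of errors in $\tilde\nabla_t$. A longer probe distance makes the cost gradient less accurate in probe rounds. It also allows proportionally longer epochs, so the total price of probing does not grow with that distance.

### 4.1 Supporting Lemma

Let $\beta_t=\|s-\bar s\|$ for the vector $s$ used in round $t$ and the probe ball that produced it. Set $\beta_t=0$ in the first epoch.

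**Lemma 1.** Under (3), every run satisfies
$$R_T\le C\Big(\frac1\eta+\eta T+T\sqrt{d_k\nu}+T(\xi+\rho^2)+mB\Big(\frac Tn+1\Big)+\kappa\sum_{t=1}^T\beta_t^2\Big).$$

## 5 Lower Bounds

All instances in this section have $\mathcal X=\mathbb B$. Linear costs with independent random signs give the standard bound $\mathbb ER_T\ge c\sqrt T$. We now bound the effect of each kind of error. The proofs are in Appendices C and D.

### 5.1 Impact of cost errors

**Theorem 2.** Let $\mathcal Y=\mathbb B$ be known. In each case below, every player, deterministic or randomized, has an adversary that forces the stated regret.

(a) If $k=d+1$, $d\ge2$ and $\nu\le c/d^2$, then $\mathbb ER_T\ge cT\sqrt{d\nu}$.

(b) If $\log(4k^2)\le d/256$, then $\mathbb ER_T\ge cT\min\{1,\sqrt{d\nu/\log k}\}$.

The difficulty is that the player may spread its points over many scales, and an error of size $\nu$ hides very little slope between distant points. The next lemma handles all scales at once. It finds one list of values that can be explained by at least half of all Gaussian slopes. These slopes have length about $\sqrt d$, while the convex correction has slope only $O(\sqrt{\log k})$.

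**Lemma 2.** Let $z_1,\dots,z_N\in\mathbb R^d$ be distinct, with $N\le k$, and let $R=2\sqrt{\log(4k^2)}$. There are numbers $y_1,\dots,y_N$ and a closed convex set $\mathcal K\subseteq2\sqrt d\,\mathbb B$, of standard Gaussian measure at least $1/2$, with the following property. For every $w\in\mathcal K$, some convex $R$-Lipschitz function $H_w$ satisfies
$$w^\top z_i+H_w(z_i)=y_i\qquad\text{for all }i.$$

### 5.2 Impact of constraint errors

**Theorem 3.** Let $d_*=d/\log(2kT)$ and $\kappa_*=\min\{\kappa,d_*\}$. The following bounds hold on instances with a single known linear cost.

(a) Every safe player has an instance with $\mathbb ER_T\ge T\xi$.

If also $\kappa_*\ge C$ and $\xi\le1/(\kappa^2d)$, then:

(b) Every safe deterministic player has an instance with $R_T\ge cT\kappa_*d_*\xi$.

(c) Every safe player has an instance with $\mathbb ER_T\ge cT\sqrt{\kappa_*d_*}\,\xi$.

Parts (b) and (c) use a function that resembles $q(z)=\|z\|^2/4$ at the played points but has a valley in a hidden direction. Against a deterministic player, the resemblance is needed only on a finite set, which permits a much deeper valley.

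**Lemma 3.** Let $u$ be a unit vector, let $512\le K\le\tau^{-2}$, and put $W=\{z:|u^\top z|\le\tau\|z\|\}$. Consider either of two cases:

(i) $Z$ is finite, $0\in Z$, $Z-Z\subseteq W$, and $\Gamma=K\xi/(3072\tau^2)$.

(ii) $Z=W$ and $\Gamma=\sqrt K\,\xi/(64\tau)$.

Then there are a convex 1-smooth function $h$ and a number $0<\lambda\le\sqrt{K\Gamma}$ such that
$$|h-q|\le\xi\text{ on }Z,\qquad h(0)=0,\qquad\|\nabla h(0)\|\le\lambda,\qquad h(\lambda u)+\lambda^2/K\le-\Gamma.$$

## 6 Conclusion

Cost errors enter the regret through their square root, and constraint errors enter linearly. Randomization does not help with the first, but it reduces the amplification of the second from $\kappa d$ to $\sqrt{\kappa d}$.

Several cases remain open. Our constraint bounds do not match when $\kappa\gg d$, and we do not claim that the coefficient of $\sqrt T$ in Theorem 1(b) is optimal. Theorem 2 does not cover more than $e^{cd}$ points, or randomized players whose costs are fixed in advance. Finally, the upper bounds cover rounding errors, but the lower bounds use adversarial errors.

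## Appendix A. Proofs from Section 3

### A.1 Proof of Proposition 1

(a) For each stencil direction $v$, smoothness and the error bound give
$$|\hat F(a+\delta v)-\hat F(a)-\delta\nabla F(a)^\top v|\le\tfrac52\delta^2.$$
Summing squares over an orthonormal basis proves the claim for the random stencil.

For the fixed stencil, $\nabla F(a)\in\mathbb B$, so the minimizer $w$ also has residuals at most $\frac52\delta^2$. Hence $|v_j^\top(w-\nabla F(a))|\le5\delta$ for every $j$, and (2) applies.

(b) With exact readings, one estimate has mean $(d/\delta)\,\mathbb E[g(a+\delta q_1)q_1]$. This equals $\bar s$ by the divergence theorem. The exact estimate lies within $\sqrt d\,\delta/2$ of $\nabla g(a)$, so an average of $m$ independent copies has variance at most $d\delta^2/(4m)$.

By orthonormality, the reading errors move each estimate, and hence the average, by at most $2\sqrt d\,\xi/\delta$. Now use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. Projection onto $\mathbb B$ cannot increase the distance to $\bar s\in\mathbb B$. ∎

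### A.2 Proof of Proposition 2

For $z\in a+\delta\mathbb B$, strong convexity and smoothness give
$$g(v)\ge g(z)+\nabla g(z)^\top(v-z)+\tfrac1{2\kappa}\|v-z\|^2,\qquad g(x)\le g(z)+\nabla g(z)^\top(x-z)+\tfrac12\rho^2.$$
Subtract these inequalities and average over $z$. Since $g(v)\le0$, Jensen's inequality yields
$$\bar s^\top(v-x)\le-g(x)-\tfrac1{2\kappa}\|v-a\|^2+\tfrac12\rho^2.$$
Replacing $\bar s$ by $s$ adds at most
$$\beta\|v-a\|+\beta\rho\le\tfrac1{2\kappa}\|v-a\|^2+\tfrac{\kappa+1}2\beta^2+\tfrac12\rho^2.$$
The claim follows because $\kappa\ge1$. ∎

### A.3 Proof of Proposition 3

Every step has length at most $\eta(1+\Lambda)\le\omega$. Therefore $x_t$ is within $\rho$ of every point in the probe balls of the current and previous epochs. Condition (3) also gives $\sqrt\nu\le\delta\le\epsilon$ and $\omega\le1$.

Assume inductively that $x_1,\dots,x_t\in\mathcal Y$. By (1), every point played through round $t$ is feasible. The stored reading $\hat g$ comes from round $t$ or $t-1$, at a point within $2\omega+\sqrt\nu/\epsilon$ of both $x_t$ and $x_{t+1}$. Hence $g(x_t)$ and $g(x_{t+1})$ are both within $\mu$ of $\hat g$. If $b_t=0$, this gives $g(x_{t+1})\le0$.

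If $b_t=1$, it gives $g(x_t)\ge-2\mu$. This cannot happen in the first epoch, where $g(x_t)\le-\epsilon+\rho<-2\mu$. In later epochs, Proposition 1(a) and smoothness give $\|s-\nabla g(x_t)\|\le B$. Thus $w=s+\tilde\nabla_t/\Lambda$ satisfies $\|w-\nabla g(x_t)\|\le\epsilon^2/16$. By convexity,
$$w^\top x_t\ge g(x_t)-g(0)-\epsilon^2/16\ge\epsilon/2.$$

The step $\Delta=x_{t+1}-x_t$ minimizes $w^\top\Delta+\|\Delta\|^2/\omega$ over $\mathcal X-x_t$. The candidate $-(\epsilon\omega/4)x_t$ belongs to this set and has value at most $-\epsilon^2\omega/16$. Consequently,
$$g(x_{t+1})-g(x_t)\le\nabla g(x_t)^\top\Delta+\tfrac12\|\Delta\|^2\le w^\top\Delta+\frac{\|\Delta\|^2}\omega+\frac{\epsilon^2\omega}{16}\le0.$$
This completes the induction. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

Fix $v\in\mathcal Y$, and let $s_t$ be the vector $s$ used in round $t$. Nonexpansiveness of the projection gives the usual telescoping bound
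$$\sum_t(\tilde\nabla_t+\Lambda b_ts_t)^\top(x_t-v)\le\frac1{2\eta}+2\Lambda^2\eta T.$$
Propositions 2 and 3 give $b_ts_t^\top(v-x_t)\le2\mu+\kappa\beta_t^2+\rho^2$. Therefore
$$\sum_t\tilde\nabla_t^\top(x_t-v)\le C\Big(\frac1\eta+\eta T+T(\xi+\sqrt\nu+\rho^2)+\kappa\sum_t\beta_t^2\Big).$$

By convexity and the Lipschitz bound on $f_t$,
$$f_t(x_{t,i})-f_t(v)\le\tilde\nabla_t^\top(x_t-v)+\|x_{t,i}-x_t\|+2\|\tilde\nabla_t-\nabla f_t(x_t)\|.$$
By Proposition 1(a) and smoothness, the last two terms total at most $C\sqrt{d_k\nu}$ in an ordinary round. In a probe they total at most $3B$, since $\nu\le\delta^2$. There are at most $m(T/n+1)$ probes. Averaging over $i$ and summing over $t$ proves the lemma. ∎

### B.2 Proof of the theorem

(a) The parameters give
$$\rho\le B\le Cn\eta\le C\big(\sqrt{d_k\xi}+T^{-1/2}\big),$$
and $\mu$ obeys the last bound too. If (3) fails, then $\sqrt T+Td_k\xi\ge cT$. The claim then holds because playing $0$ has regret at most $T$.

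Otherwise, apply Lemma 1 with the bounds
$$B(T/n+1)\le C\sqrt T,\qquad T\rho^2\le C(Td_k\xi+1),\qquad\beta_t\le11\sqrt{d_k\xi}.$$
The last one follows from Proposition 1(a) and $\|\bar s-\nabla g(a)\|\le\delta$.

(b) Here $\max\{B,\mu\}\le C(\sqrt d\,\delta+m\eta)$, and the hypothesis on $\xi$ makes $\sqrt d\,\delta$ as small a constant as required. So if (3) fails, then $m\eta\ge c$. In that case $1/\eta=m\sqrt d\,\eta T\ge cT$, and playing $0$ again suffices.

Suppose that (3) holds. Then $m\le1/\eta$, $B\le C\sqrt d\,n\eta$ and $\rho\le C(\delta+m\eta)$. It follows that
$$mB(T/n+1)\le C/\eta,\qquad T\rho^2\le C(T\delta^2+1/\eta).$$
Apply Proposition 1(b) conditionally on the start of each epoch. Since $m\ge\kappa d$ and $\delta^4=\kappa d\xi^2$, it gives $\kappa\,\mathbb E\beta_t^2\le9\delta^2$. Lemma 1 now yields the result, because $\delta^2=\sqrt{\kappa d}\,\xi$ and $\eta T\le1/\eta\le Cd^{3/4}\sqrt{\kappa T}$. ∎

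## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 2

Let $\gamma$ be the standard Gaussian measure and let $\zeta\sim\gamma$. For $y\in\mathbb R^N$, define the closed convex cells
$$C_i=\{w:w^\top z_i-y_i\ge w^\top z_j-y_j\text{ for all }j\}.$$

We first make their measures equal, by the variational argument of Aurenhammer, Hoffmann and Aronov (1998). Consider the convex function
$$\Phi(y)=\mathbb E\max_i(\zeta^\top z_i-y_i)+\frac1N\sum_iy_i.$$
It is unchanged when a constant is added to all $y_i$, and it is at least $\frac1N\sum_iy_i-\min_iy_i$. It therefore has a minimizer. Ties have probability zero, so $\partial_i\Phi=1/N-\gamma(C_i)$. At a minimizer, every cell has measure $1/N$.

Maurey's (1991) inequality states that, for each Borel set $A$ of positive measure,
$$\mathbb E\exp\big(\operatorname{dist}(\zeta,A)^2/4\big)\le1/\gamma(A).\tag{4}$$
Define
$$\mathcal K=\{w:\|w\|\le2\sqrt d,\ \operatorname{dist}(w,C_i)\le R\text{ for all }i\}.$$
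This set is closed and convex. By Markov's inequality and (4), its complement has measure at most $1/4+N^2e^{-R^2/4}\le1/2$.

For $w\in\mathcal K$, put $w_i=\Pi_{C_i}(w)$ and
$$H_w(x)=\max_i\{y_i+w_i^\top(x-z_i)\}-w^\top x.$$
This is a maximum of affine functions whose slopes $w_i-w$ have norm at most $R$. Since $w_i\in C_i$, we have $y_i+w_i^\top(z_j-z_i)\le y_j$, with equality for $i=j$. Thus $w^\top z_j+H_w(z_j)=y_j$. ∎

### C.2 Proof of the theorem

Take $g(x)=(\|x\|^2-1)/2$ and report it exactly. In both parts the adversary draws a hidden vector once, and its reports depend only on the played points. All played points are therefore independent of the hidden vector. It suffices to bound the expected regret of one round with those points fixed.

**Part (a).** Draw the comparator $u$ uniformly from the unit sphere. Let $z_0,\dots,z_d$ be the played points.

Suppose first that they lie in a hyperplane, with signed distance function $\ell$. Choose $f_t=-\operatorname{sign}(\ell(u))\,\ell$ and report zeros. By symmetry of $u$, the expected regret is $\mathbb E|\ell(u)|\ge\mathbb E|u_1|\ge c/\sqrt d\ge c\sqrt{d\nu}$.

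Otherwise the points form a simplex, with centroid $\bar z$. Let $\ell_i$ be the signed distance to the hyperplane of the facet opposite $z_i$, taken positive at $z_i$. Let $n_i$ be its unit gradient. Put
$$S=\{i:\ell_i(u)>0\},\qquad H=\max\{0,\max_{i\in S}\ell_i\},\qquad\theta=\sqrt{2\nu}.$$
Let $e=\bar z/\|\bar z\|$, with $e=0$ if $\bar z=0$, and choose
$$f_t(x)=\mathsf M(\theta H)(x)-\theta\sum_{i\in S}\ell_i(x)+\theta d\,e^\top x.$$
This cost is convex and 1-smooth, with gradient norm at most $\theta(2d+2)\le1$. At every vertex $H=\sum_{i\in S}\ell_i$. The adversary may therefore report $\theta d\,e^\top z_j$, with error at most $\theta^2/2=\nu$.

The regret of the round against $u$ is at least
$$-\nu+\theta d\big(\|\bar z\|-e^\top u\big)+\theta\Big(\sum_i\ell_i(u)_+-\max_i\ell_i(u)_+\Big).\tag{5}$$
Among any three unit vectors, two have inner product at least $-1/2$. We can thus greedily select $\lfloor d/2\rfloor$ disjoint pairs $(i,j)$ with $n_i^\top n_j\ge-1/2$. Since $\ell_i(\bar z)\ge0$, we have $\ell_i(u)\ge n_i^\top u-\|\bar z\|$. Removing the largest term leaves at least one term from each pair, so the last bracket in (5) is at least
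$$\sum_{(i,j)}\min\{n_i^\top u,\,n_j^\top u\}_+-\tfrac d2\|\bar z\|.$$

Two standard jointly Gaussian variables with correlation at least $-1/2$ both exceed $1$ with probability at least an absolute constant. Write a Gaussian vector as the product of its length and an independent uniform direction. It follows that each summand has expectation at least $c/\sqrt d$. Since $\mathbb Eu=0$, the expectation of (5) is at least $c\theta\sqrt d-\nu\ge c\sqrt{d\nu}$.

**Part (b).** Draw $\zeta\sim\gamma$ and use the comparator $u=-\zeta/\|\zeta\|$. Apply Lemma 2 to the distinct played points. The hypothesis gives $R\le\sqrt d/8$. Set
$$\theta=\min\Big\{\frac{\sqrt{2\nu}}R,\frac1{3\sqrt d}\Big\},\qquad w=\Pi_{\mathcal K}(\zeta),\qquad f_t(x)=\theta w^\top x+\mathsf M(\theta H_w)(x).$$
This cost is convex and 1-smooth, with gradient norm at most $\theta(2\sqrt d+R)\le1$. Report $\theta y_i$ at $z_i$. The error is at most $\theta^2R^2/2\le\nu$.

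For every played point $x$,
$$f_t(x)-f_t(u)\ge\theta\big(\zeta^\top x+\|\zeta\|-2\|\zeta-w\|-2R\big).$$
We have $\mathbb E\,\zeta^\top x=0$ and $\mathbb E\|\zeta\|\ge\sqrt{d-1}$. By (4) and Jensen's inequality, $\mathbb E\|\zeta-w\|\le2\sqrt{\log2}\le R$. The expected regret of the round is therefore at least
$$\theta\big(\sqrt{d-1}-4R\big)\ge\theta\sqrt d/4\ge c\min\{1,\sqrt{d\nu/\log k}\}.\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1 Proof of Lemma 3

We use the interpolation conditions of Taylor, Hendrickx and Glineur (2017), with an explicit interpolant. Suppose that values $y_a$ and slopes $w_a$, indexed by points $a\in A$, satisfy
$$y_b\ge y_a+w_a^\top(b-a)+\tfrac12\|w_a-w_b\|^2\qquad\text{for all }a,b\in A.\tag{6}$$
Define
$$H(z)=\sup_{a\in A}\{y_a+w_a^\top(z-a)+\tfrac12\|w_a\|^2\},\qquad h=\mathsf MH.$$
Condition (6) gives $h(b)\le H(b-w_b)+\frac12\|w_b\|^2\le y_b$. Taking the envelope of a single affine piece gives $h(z)\ge y_a+w_a^\top(z-a)$. Hence $h(a)=y_a$ and $\nabla h(a)=w_a$ on $A$.

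Write $w_a=a/2-e_a$. Expanding the inequality $h\le H$ gives
$$h(\lambda u)\le\sup_{a\in A}\Big\{y_a-q(a)-\frac{\|a\|^2}8+\frac\lambda2u^\top a-\lambda e_a^\top u+\frac12e_a^\top a+\frac12\|e_a\|^2\Big\}.\tag{7}$$

**Case (i).** Let $A$ be a maximal subset of $Z$ that contains $0$ and has pairwise distances at least $\sqrt\xi$. Put
$$\beta=\sqrt\xi/(8\tau),\qquad y_a=q(a),\qquad e_a=\beta u.$$
Condition (6) reads $\|b-a\|^2/8+\beta u^\top(b-a)\ge0$. It holds because $b-a\in W$ and distinct points of $A$ are at least $8\beta\tau$ apart.

Each $z\in Z$ is within $\sqrt\xi$ of some $a\in A$, and
$$h(z)-q(z)=\big[h(z)-y_a-w_a^\top(z-a)\big]-\tfrac14\|z-a\|^2-\beta u^\top(z-a).$$
The bracket lies in $[0,\|z-a\|^2/2]$, and $z-a\in W$. Thus $|h(z)-q(z)|\le\xi/4+\xi/8\le\xi$.

Take $\lambda=\beta K/12\ge\beta$. By (7),
$$h(\lambda u)\le\sup_{r\ge0}\{-r^2/8+\lambda\tau r\}-\beta\lambda/2=2\lambda^2\tau^2-\beta\lambda/2.$$
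Since $\tau^2\le1/K$, we obtain $h(\lambda u)+\lambda^2/K\le-\beta^2K/48=-\Gamma$. Also $\lambda^2=K\Gamma/3$.

**Case (ii).** Put $\sigma^2=\sqrt K\,\xi/\tau$ and $\beta=\sigma/\sqrt K$, so that $\beta\sigma\tau=\xi$. Define
$$P(z)=\frac{u^\top z}{\sqrt{1+\|z\|^2}},\qquad\psi(z)=q(z)-\beta\sigma P(z/\sigma).$$
With $S=\sqrt{1+\|z\|^2}$, differentiation gives
$$\nabla P=\frac1S\Big(I-\frac{zz^\top}{S^2}\Big)u,\qquad\nabla^2P=-\frac{uz^\top+zu^\top+(u^\top z)I}{S^3}+\frac{3(u^\top z)zz^\top}{S^5}.$$
Thus $\|\nabla^2P\|\le6$. Since $\beta/\sigma\le1/12$, the function $\psi$ is convex and 1-smooth on the whole space, so its values and gradients satisfy (6). Interpolate them on $A=W$. On this set $|h-q|=|\psi-q|\le\beta\sigma\tau=\xi$.

For $a\in W$, the vector $e_a=\beta\nabla P(a/\sigma)$ satisfies
$$\|e_a\|\le\beta,\qquad|e_a^\top a|\le\xi,\qquad e_a^\top u\ge\frac{\beta(1-\tau^2)}{\sqrt{1+\|a\|^2/\sigma^2}}.$$
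The last quantity is positive, and it is at least $\beta/2$ when $\|a\|\le\sigma$. Moreover $\lambda u^\top a/2\le\|a\|^2/16+\lambda^2\tau^2$. Treating $\|a\|\le\sigma$ and $\|a\|>\sigma$ separately in (7) gives
$$h(\lambda u)\le2\xi+\beta^2/2+\lambda^2\tau^2-\min\{\lambda\beta/2,\ \sigma^2/16\}.$$
Take $\lambda=\sigma\sqrt K/8\geq\beta$. Using $\tau^2\le1/K$ and $\xi\le\sigma^2/K$, we get
$$h(\lambda u)+\frac{\lambda^2}K\le\sigma^2\Big(\frac5{2K}+\frac1{32}-\frac1{16}\Big)\le-\frac{\sigma^2}{64}=-\Gamma.$$
Here $\lambda^2=K\Gamma$.

In both cases $0\in A$, so $h(0)=0$ and $\|\nabla h(0)\|=\beta\le\lambda$. ∎

### D.2 Proof of the theorem

Write $x=(z,w)\in\mathbb R^{d-1}\times\mathbb R$. Let every cost be $f_t(x)=-w$, reported exactly. A safe player then has nonnegative regret.

**Part (a).** Let the readings be $\|x\|^2/2-1/8$. They could be exact, so a safe player stays in $\frac12\mathbb B$. They are also valid readings of the constraint $\|x\|^2/2-1/8-\xi$, for which $(0,1/2+\xi)$ is feasible. Hence $R_T\ge T\xi$ on this second instance.

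**Instances for (b) and (c).** Set
$$\tau^2=\frac{8\log(2kT)}{d-1},\qquad K=\min\{\kappa/4,\tau^{-2}\}.$$
The hypotheses give $K\ge512$. In both cases of Lemma 3, they also give $\Gamma\ge8\xi$ and $K\Gamma\le1/4$. For $h$ from that lemma, or for $h=q$, define
$$g_h(z,w)=\frac{h(z)}8+\frac{\|z\|^2}{2\kappa}+\frac{w-1/2}2+\frac{(w-1/2)^2}{2\kappa}.$$
This function is 1-smooth and $(1/\kappa)$-strongly convex, with $g_h(0)\le-1/8$. On $\mathbb B$ we have $\|\nabla_zg_h\|\le1/4$ and $|\partial_wg_h|\le3/4$. So Assumption 3 holds.

Take $g_h$ as the constraint, with $h$ from Lemma 3. Report $g_q(z,w)$ when $z\in Z$, and the exact value otherwise. The errors are at most $\xi/8$.

The point $(\lambda u,\ 1/2+\Gamma/8)$ lies in $\mathbb B$. It is feasible because the first two terms of $g_h$ total at most $-\Gamma/8$ there, and the last two total at most $\Gamma/8$. On the other hand, $h\ge-\xi$ on $Z$, so every feasible point with $z\in Z$ has $w\le1/2+\xi/4$. Therefore
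$$R_T\ge T\Gamma/16\quad\text{whenever every played point has }z\in Z.\tag{8}$$

For a uniform unit vector $u\in\mathbb R^{d-1}$ and a fixed $z$, the spherical cap bound (Ball, 1997) gives
$$\Pr\big(|u^\top z|>\tau\|z\|\big)\le2e^{-(d-1)\tau^2/2}=2(2kT)^{-4}.\tag{9}$$

**Part (b).** Run the deterministic player on the readings $g_q$. Let $Z$ consist of $0$ and the $z$-components of its $kT$ points. By (9) and a union bound over pairs, some $u$ satisfies $Z-Z\subseteq W$. Take $h$ from Lemma 3(i). By induction over rounds, the player makes the same run on the instance $g_h$. Then (8) gives $R_T\ge cTK\xi/\tau^2\ge cT\kappa_*d_*\xi$.

**Part (c).** Draw $u$ uniformly and take $h$ from Lemma 3(ii). Fix the player's random seed and consider its run on the readings $g_q$, which does not depend on $u$. By (9), with probability at least $1/2$ all points of that run have $z\in W$. On this event the actual run coincides with it, and (8) applies. Averaging over the seed and $u$ gives
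$$\mathbb ER_T\ge T\Gamma/32\ge cT\sqrt{\kappa_*d_*}\,\xi.$$
The same bound therefore holds for some fixed $u$. ∎
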